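\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\First}{\textsc{First}}
\newcommand{\Confirm}{\textsc{Confirm}}
\newcommand{\Locate}{\textsc{Locate}}

\title{\textbf{Instance-Optimal Reconstruction of a Directed Rooted Tree\\ from Path Queries, and Tight Bounds under Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to a constant factor, the randomized complexity of reconstructing each individual shape of directed rooted tree from \emph{path queries}, which report whether one node is an ancestor of another.
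For a tree of $n$ nodes, let $W$ be the sum, over all pairs of siblings, of the size of the smaller of their two subtrees.
Our algorithm is always correct, is given no information about the tree, and takes $\O(W+n\log n)$ expected time.
With probability $1-\delta$, it takes $\O(W+n\log(n/\delta))$ time.
Conversely, every bounded-error algorithm for trees of degree at most $d$ asks $\Omega(W+n\log n)$ expected queries on a random relabeling of \emph{every} such tree.
Earlier bounds were tight in the worst case over trees of a given degree.

We also treat answers that are flipped independently with a fixed, known probability in $(0,1/2)$.
For error probability $\delta\le 1/3$, we show that the worst-case expected query complexity is $\Theta(dn\log(n/\delta))$ for all $2\le d<n$.
This saves a factor of $\log_d n$ over repeating the queries of the best previous algorithm.
For $\delta\le 1/n$, our noisy algorithm is also optimal for every tree shape.
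\end{abstract}

\section{Introduction}

A hierarchy can often be observed only through its ancestry relation.
An experiment may reveal that one gene influences another, or that one document derives from another, without revealing the intermediate steps.
When the hierarchy is a directed rooted tree, such an experiment is a \emph{path query}, and the goal is to find all edges with few experiments.
The cost of this task has mainly been studied as a function of the number of nodes $n$ and the maximum degree $d$.
A single node can determine $d$, however, and experiments can fail.
We therefore ask what a \emph{given} tree costs, and how much noise adds to that cost.

Jagadish and Sen~\cite{JS13} reconstructed undirected trees from separator queries.
Wang and Honorio~\cite{WH16} studied path queries and gave a randomized algorithm with $\O(dn\log^2 n)$ expected time.
Their main theorem also bounds the time by $\O(\frac1\delta\,dn\log^2 n)$ with probability $1-\delta$, and they obtained $\O(dn\log^3 n)$ for noisy queries.
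Afshar, Goodrich, Matias and Osegueda~\cite{AGMO20} used $\O(n\log n)$ noiseless queries for constant $d$, and proved a lower bound of $\Omega(dn+n\log n)$.
Afshar and Goodrich~\cite{AG22} gave a deterministic algorithm with $\O(n^{3/2}\sqrt{\log n})$ queries for constant $d$.
Bastide and Groenland~\cite{BG23} proved a randomized lower bound of $\Omega(dn\log_d n)$ for $n$ large relative to $d$.
For a different oracle, which returns distances between leaves, Gardiner et al.~\cite{GAGHU24} gave shape-dependent upper bounds and raised the question of instance optimality.

The closest work is that of Roychoudhury and Yadav~\cite{RY23}, whose algorithm takes $\O(dn\log_d n)$ expected time and is thus optimal in the worst case.
Repeating each of its queries gives $\O(dn\log_d n\,\log(n/\delta))$ noisy queries, which is the best previous noisy bound known to us.
For noisy triplet queries on binary hierarchies, Emamjomeh-Zadeh and Kempe~\cite{EK18} avoid the cost of repetition by inserting one leaf at a time.
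That approach does not carry over directly, since a subset of the nodes of a binary tree can induce a tree of very large degree.

We give an algorithm with $\O(W+n\log n)$ expected time, where $W$ is the \emph{sibling weight} of the tree (Definition~\ref{def:weight}), and we prove a matching lower bound for every tree.
The bound is never larger than $\O(dn\log_d n)$ and can be polynomially smaller.
Confidence $1-\delta$ costs only an additive $\O(n\log\frac1\delta)$.
Our lower bound averages over the labelings of a fixed shape, in the spirit of the random-order instance optimality of Afshani, Barbay and Chan~\cite{ABC17}.
Some such convention is needed, because an algorithm can guess one labeled tree and merely verify it.

We then give a second algorithm for independent noise of constant rate.
It asks $\O(W+(n+P)\log(n/\delta))$ expected queries, where $P$ is the number of sibling pairs.
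This is optimal for every shape when $\delta\le1/n$.
In the worst case it is $\O(dn\log(n/\delta))$, which we show to be optimal for all $\delta\le1/3$.
In particular, for constant degree and constant $\delta$, the noisy bound drops from $\O(n\log^2 n)$ to $\Theta(n\log n)$.

\section{Preliminaries} \label{sec:prelims}

This section fixes the model and introduces the two parameters in our bounds.

Let $T=(V,E)$ be a directed rooted tree with $n\ge3$ nodes and edges pointing away from the root.
The set $V$ is known and $E$ is hidden.
The degree of a node is its indegree plus its outdegree.
Every node counts as its own ancestor and descendant.
We write $T_u$ for the set of descendants of $u$, and $s_u=|T_u|$.
Two distinct nodes with the same parent are \emph{siblings}.
Two nodes are \emph{incomparable} if neither is an ancestor of the other.
For incomparable $y,z$ there is a unique pair of siblings $u,u'$ with $y\in T_u$ and $z\in T_{u'}$.

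\begin{definition}
The \emph{path query} $Q(a,b)$ returns $1$ if $a$ is an ancestor of $b$, and $0$ otherwise.
\end{definition}

For a permutation $\pi$ of $V$, the \emph{relabeling} $T^\pi$ is the tree with edges $(\pi(a),\pi(b))$ for $(a,b)\in E$.
A \emph{random relabeling} uses a uniformly random $\pi$.
All algorithms are assumed to halt with probability one.

\begin{definition} \label{def:weight}
Let $P=P(T)$ be the number of unordered pairs of siblings in $T$.
The \emph{sibling weight} of $T$ is
\[
W=W(T)=\sum_{\{u,u'\}\text{ siblings}}\min(s_u,s_{u'}) .
\]
\end{definition}

Clearly $P\le W$.
As an example, a path whose last node has $\sqrt n$ leaf children has $W=\O(n)$, whereas $\sqrt n$ paths of length $\sqrt n$ below a common root have $W=\Theta(n^{3/2})$.
Both trees have degree about $\sqrt n$, so the guarantee of~\cite{RY23} is $\O(n^{3/2})$ for both.
We will see that their complexities are $\Theta(n\log n)$ and $\Theta(n^{3/2})$, respectively.

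The next lemma relates these parameters to the degree.
Its last part is used for noisy queries.

\begin{lemma} \label{lem:weight}
Let $2\le d<n$.
\begin{enumerate}
\item[(a)] If $T$ has degree at most $d$, then $P\le dn/2$ and $W\le(d-1)\,n\log_d n$.
\item[(b)] Some tree of $n$ nodes and degree at most $d$ has $W+n\log n=\Omega(dn\log_d n)$.
\item[(c)] For every $T$, naming each sibling pair so that $s_u\ge s_{u'}$,
\[
\sum_{\{u,u'\}\text{ siblings}} s_{u'}\Big(1+\ln\frac{s_u}{s_{u'}}\Big)\le 7W+n\ln n .
\]
\end{enumerate}
\end{lemma}
\noindent(All proofs are in Appendix~\ref{sec:proofs}.)

\section{Algorithm} \label{sec:algorithm}

We now describe the noiseless algorithm; its pseudocode is Algorithm~\ref{alg:main} in Appendix~\ref{sec:algorithms}.
Like the algorithm of~\cite{WH16}, it recovers a random path and distributes the other nodes into \emph{bags} along that path.
As in~\cite{AGMO20}, the path consists of the ancestors of a random node.
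We do not look for a balanced separator.
We keep every path, and recurse on all of its bags.

A call receives a node $v$ and a set $S$ that is the union of the subtrees of some children of $v$.
The first call receives $S=V$ and a dummy parent of the root.
The call picks $x\in S$ uniformly at random, finds the ancestors of $x$ in $S$, and sorts them into a path $a_1,\dots,a_k=x$.
Put $a_0=v$.
Every other node $y\in S$ goes to the bag $B_i$, where $a_i$ is the last ancestor of $y$ among $a_0,\dots,a_k$.
The bag $B_i$ is a union of subtrees of children of $a_i$, so the recursion can continue.

We store the path in a splay tree~\cite{ST85}.
Sending a node to $B_i$ then takes $\O(1+\log(|S|/|B_i|))$ amortized time, and these logarithms telescope along the recursion.
What remains is the sum of $|S|$ over all calls.
It is governed by the order in which siblings are discovered: if $u'$ is found before its sibling $u$, then all of $T_u$ takes part in one more call.
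Large subtrees tend to be found first, so a sibling pair contributes $\O(\min(s_u,s_{u'}))$ on average.

\begin{theorem} \label{thm:main}
Algorithm~\ref{alg:main} reconstructs every directed rooted tree $T$ of $n$ nodes without error, in $\O(W(T)+n\log n)$ expected time, where a query takes unit time.
For every $\delta\in(0,1)$, it takes $\O(W(T)+n\log(n/\delta))$ time with probability at least $1-\delta$.
The constants are absolute, and the only input is $V$.
\end{theorem}

By Lemma~\ref{lem:weight}(a), the second bound is $\O(dn\log_d n+n\log\frac1\delta)$ on trees of degree at most $d<n$.

\section{Lower Bound and Extensions} \label{sec:extensions}

We first show that the expected cost in Theorem~\ref{thm:main} cannot be improved for any shape.
We then turn to noisy queries and to weighted trees.

\subsection{Lower Bound}

\begin{theorem} \label{thm:lower}
Suppose that a randomized algorithm reconstructs each directed rooted tree on $V$ of degree at most $d$ with probability at least $2/3$.
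Then for \emph{every} such tree $T$, it asks $\Omega(W(T)+n\log n)$ expected queries on a random relabeling of $T$.
The constant is absolute.
\end{theorem}

The proof exchanges the labels of two nodes in sibling subtrees, and examines the first query that could notice the exchange.
If no two leaves of $T$ are siblings, it uses correctness only on relabelings of $T$.
For such trees, even knowing the shape in advance saves at most a constant factor.
Together with Lemma~\ref{lem:weight}(b), the theorem also recovers the $\Omega(dn\log_d n)$ path-query bound of~\cite{BG23}, for bounded-error algorithms and all $2\le d<n$.

\subsection{Noisy Queries}

We use the noise model of~\cite{WH16}.

\begin{definition}
A \emph{noisy path query} with parameter $\varepsilon\in(0,1/2)$ returns $1-Q(a,b)$ with probability $\varepsilon$, and $Q(a,b)$ otherwise.
All calls are independent, including repeated calls on the same pair.
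\end{definition}

Noise causes two difficulties.
A node may be sent to the wrong bag, and an ancestor of the random node may be overlooked.
We cannot afford to make either event polynomially unlikely at each step.

Algorithm~\ref{alg:noisy} allows both events to happen with constant probability.
It maintains a growing set $K$ of nodes whose ancestry relations are known reliably, and a subset of \emph{landmarks} that cut the tree into regions.
Every node outside $K$ holds only a guess of its region.
The algorithm runs in phases with a doubling sampling rate.
In each phase, a node outside $K$ updates its guess, backtracking to coarser regions when necessary (Algorithm~\ref{alg:locate}).
It then tries to enter $K$ if it is sampled, or if it appears to be an ancestor of a landmark.
An overlooked ancestor thus gets a new chance in every phase, and high confidence is paid for only when a node enters $K$.
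The use of backtracking follows Feige, Raghavan, Peleg and Upfal~\cite{FRPU94}.
Tracking the remaining elements in regions defined by a growing sample is in the spirit of Clarkson and Shor~\cite{CS89}.

\begin{theorem} \label{thm:noisy}
Given $V$, $\varepsilon\in(0,1/2)$ and $\delta\in(0,1/3]$, Algorithm~\ref{alg:noisy} reconstructs every directed rooted tree $T$ with probability at least $1-\delta$.
Its expected number of noisy queries is
\[
\O\!\left(\frac{W(T)+(n+P(T))\log(n/\delta)}{(1-2\varepsilon)^2}\right).
\]
\end{theorem}

\begin{theorem} \label{thm:noisylower}
Fix $\varepsilon\in(0,1/2)$, and let $2\le d<n$ and $\delta\in(0,1/3]$.
Suppose that an algorithm reconstructs each directed rooted tree on $V$ of degree at most $d$ from noisy queries with probability at least $1-\delta$.
The following hold, with constants depending only on $\varepsilon$.
\begin{enumerate}
\item[(a)] For every such tree $T$, it asks $\Omega\big(W(T)+n\log n+(n+P(T))\log\frac1\delta\big)$ expected queries on a random relabeling of $T$.
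\item[(b)] On some such tree, it asks $\Omega(dn\log(n/\delta))$ expected queries.
\end{enumerate}
\end{theorem}

These two theorems and Lemma~\ref{lem:weight}(a) immediately give the following.

\begin{corollary}
Fix $\varepsilon\in(0,1/2)$.
For $2\le d<n$ and $0<\delta\le1/3$, the worst-case expected noisy query complexity of trees of degree at most $d$ is $\Theta(dn\log(n/\delta))$.
For $\delta\le1/n$, Algorithm~\ref{alg:noisy} is optimal up to a constant factor on a random relabeling of every tree.
\end{corollary}

At constant error probability, noise therefore raises the worst-case complexity by a factor of $\Theta(\log d)$.

\subsection{Additive Queries on Weighted Trees}

Suppose that the edges have positive weights, and that a query on distinct nodes returns the weight of the directed path between them, or zero if there is no such path.
As observed in~\cite{WH16}, this query simulates a path query, and $n-1$ further queries reveal the weights.
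Both bounds of Theorem~\ref{thm:main} therefore hold for weighted trees.
We do not claim instance optimality for this stronger oracle.

\section{Concluding Remarks}

Two questions remain about noisy queries.
When $\delta$ is not polynomially small, our bounds for an individual shape differ in one term, which is $P\log(n/\delta)$ in Theorem~\ref{thm:noisy} and $P\log\frac1\delta$ in Theorem~\ref{thm:noisylower}(a).
Part~(b) shows that the smaller bound cannot be attained for all shapes at once, and we do not know whether an instance-optimal algorithm exists in this range.
We have also counted only the queries of Algorithm~\ref{alg:noisy}, and it would be useful to have an implementation with matching running time.

\clearpage
\appendix

\section{Detailed Algorithms} \label{sec:algorithms}

The noiseless algorithm is started with $v=\bot$ and $S=V$.

\begin{algorithm}[H]
\caption{Reconstruct subtrees}
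\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a node $v$, and a nonempty union $S$ of subtrees of children of $v$
\STATE Pick $x\in S$ uniformly at random, and compute $A=\{a\in S: Q(a,x)=1\}$
\STATE Mergesort $A$ into $a_1,\dots,a_k$, ancestors first, and let $a_0=v$
\STATE Output the edges $(a_{i-1},a_i)$ for $i=1,\dots,k$, omitting an edge that starts at $\bot$
\STATE Build a splay tree on $a_1,\dots,a_k$, and let $B_0,\dots,B_k$ be empty
\FOR{each $y\in S\setminus A$}
  \STATE Search the splay tree, going right at $a$ if $Q(a,y)=1$ and left otherwise
  \STATE Add $y$ to $B_i$, where $i$ is the largest index that answered $1$, or $0$ if none did
  \STATE Splay the last node visited
\ENDFOR
\STATE Call \textbf{Reconstruct subtrees}$(a_i,B_i)$ for every nonempty $B_i$
\end{algorithmic}
\end{algorithm}

The noisy algorithm needs a few subroutines and some notation.
A majority of $\O((1-2\varepsilon)^{-2})$ noisy queries errs with probability at most $1/3$.
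In Algorithm~\ref{alg:noisy} and its analysis, such a majority counts as one query.
Put $p=1/100$ and $L=\lceil c\log_2(n/\delta)\rceil$, with the constant $c$ large enough that $2n^2L\,2^{-L}\le\delta/n^2$.
A \emph{bit} means the true value of a path query or its negation.

\begin{itemize}
\item \First{} receives a list of $m$ bits and an error bound $\eta\le1/2$.
It returns the first bit equal to $1$, or reports that there is none.
It is a knockout tournament, as in~\cite{FRPU94}.
Pad the list with zeros to a power of two.
In round $h\ge1$, pair up consecutive survivors, and read the left bit of each pair by a majority vote with error $\eta2^{-h-1}$.
The left bit survives if it is read as $1$, and the right bit survives otherwise.
Finally, read the winner with error $\eta/2$.
The first $1$ plays one match per round, so the total error is at most $\eta$.
The cost is always $\O(\sum_h m2^{-h}(h+\log\frac1\eta))=\O(m\log\frac1\eta)$.

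\item \Confirm{} receives a statement that is a conjunction of $m$ bits, and runs a sequential test~\cite{Wald45}.
It evaluates the statement repeatedly, each time by applying \First{} with error $p/2$ to the negated bits.
It accepts when the number of positive evaluations minus the number of negative ones reaches $L$, and rejects when this difference reaches $-1$.
The gambler's ruin formulas give the following.
A true statement is rejected with probability at most $p$, and costs $\O(mL)$ in expectation.
A false statement is accepted with probability at most $2^{-L}$, and costs $\O(m)$ in expectation.

\item A \emph{safe query} is a majority vote with error $2^{-L}$, and costs $\O(L)$.
A \emph{safe search} finds the boundary in a list of at most $n$ bits of the form $1\cdots10\cdots0$, with error $2^{-L}$.
By the noisy binary search of~\cite{FRPU94}, it costs $\O(\log n+L)=\O(L)$.
\end{itemize}

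For a set $K\subseteq V$ containing the root, let $T[K]$ be the tree on $K$ in which the parent of a node is its lowest proper ancestor in $K$.
The algorithm always knows $T[K]$ for its current set $K$.
At the start of phase $j\ge0$, this set is $K_j$ and the set of landmarks is $\Lambda_j\subseteq K_j$.
Let $\lambda_j(y)$ be the lowest ancestor of $y$ in $\Lambda_j$.
For $v\in\Lambda_j$, define its \emph{region} and its \emph{boundary} at level $j$ by
\[
R_j(v)=\{y\in V:\lambda_j(y)=v\},\qquad \Gamma_j(v)=\{\text{children of $v$ in }T[\Lambda_j]\}.
\]
The statement $\lambda_j(y)=v$ is a conjunction of $1+|\Gamma_j(v)|$ bits: $Q(v,y)=1$, and $Q(z,y)=0$ for all $z\in\Gamma_j(v)$.
Landmarks are never removed, so the regions of each level refine those of the earlier levels.
Finally, put $\rho_j=2^j/n$ and $r_j=\min(1,\rho_j)$.

\begin{algorithm}[H]
\caption{Reconstruct tree under noise}
\label{alg:noisy}
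\begin{algorithmic}[1]
\STATE Find the root: scan $V$, replacing a candidate $a$ by $y$ if a safe query gives $Q(y,a)=1$
\STATE $K\leftarrow\{\text{root}\}$, $\Lambda_0\leftarrow\{\text{root}\}$, and $g(y)\leftarrow\text{root}$ for all $y$
\FOR{$j=0,1,2,\dots$, as long as $K\ne V$}
  \STATE $K_j\leftarrow K$; empty all lists $C_x$
  \STATE \emph{Sample} each node of $V$ independently with probability $r_j$
  \STATE Declare every sampled node of $K_j$ a \emph{pivot}
  \FOR{each $y\notin K_j$}
    \STATE \Locate$(y,j)$
    \IF{$y$ is sampled and \Confirm{} accepts ``$\lambda_j(y)=g(y)$''}
      \STATE Declare $y$ a pivot
    \ELSE
      \STATE Run \First{} with error $p$ on the bits $Q(y,z)$, $z\in\Gamma_j(g(y))$
      \IF{it returns some $z$ and \Confirm{} accepts ``$Q(y,z)=1$''}
        \STATE Add $y$ to the list $C_x$ of one pivot $x\in K_j\cap T_z$
      \ENDIF
    \ENDIF
  \ENDFOR
  \STATE For each pivot $y\notin K_j$, find its lowest ancestor $\kappa(y)$ in $K_j$ by a safe search in $K_j\cap R_j(g(y))$ \label{lin:kappa}
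  \STATE For each pivot $y\notin K_j$, ask $Q(y,z)$ safely for every child $z$ of $\kappa(y)$ in $T[K_j]$, and for every other pivot $z\notin K_j$ with $\kappa(z)=\kappa(y)$ \label{lin:pivotpairs}
  \STATE Add all pivots to $K$ and update $T[K]$ \label{lin:addpivots}
  \FOR{each nonempty list $C_x$}
    \STATE Sort $C_x$, ancestors first, by insertion with safe searches
    \FOR{each $y\in C_x$ in this order}
      \STATE Find the lowest ancestor $v$ of $y$ in $K$ by a safe search among the ancestors of $x$ in $K$
      \STATE Ask $Q(y,z)$ safely for every child $z$ of $v$ in $T[K]$ \label{lin:chainpairs}
      \STATE Add $y$ to $K$, as a child of $v$ and as the parent of those $z$ that answered $1$
    \ENDFOR
  \ENDFOR
  \STATE $\Lambda_{j+1}\leftarrow\Lambda_j\cup\{\text{pivots}\}\cup\{\text{nodes with a sibling or with at least two children in }T[K]\}$
\ENDFOR
\STATE \textbf{Output:} the edges of $T[K]$
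\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\Locate$(y,j)$}
\label{alg:locate}
\begin{algorithmic}[1]
\FOR{$i=j-1,j-2,\dots,0$}
  \STATE $v\leftarrow\lambda_i(g(y))$, which is known because $g(y)\in K$
  \STATE List the nodes of $\Gamma_i(v)$, and then those of $\Lambda_j\cap R_i(v)$ with descendants before ancestors
  \STATE Run \First{} with error $p^{\,j-i}$ on the bits $Q(z,y)$, for $z$ in this list
  \IF{it returns a node $z\in\Lambda_j\cap R_i(v)$}
    \STATE $g(y)\leftarrow z$ and \textbf{return}
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:noisy} has one further rule.
If it reaches $n^2L$ queries, or meets an instruction that cannot be carried out, it discards its work and asks a safe query for every ordered pair of nodes.
We call this the \emph{fallback}.

\section{Detailed Proofs} \label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:weight}}

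\begin{proof}
For a node $v$, let $t_1\ge\dots\ge t_k$ be the subtree sizes of its children, and put
\[
W_v=\sum_j (j-1)t_j,\qquad H_v=\sum_j t_j\ln(s_v/t_j).
\]
Then $W=\sum_vW_v$.
Telescoping along the path from the root to each node $y$ gives
\begin{equation} \label{eq:entropy}
\sum_v H_v=\sum_y\ln(n/s_y)\le n\ln n .
\end{equation}

(a) Each node has fewer than $d$ siblings, so $P\le dn/2$.
For $W$ we use the calculation familiar from distance queries (see~\cite{BG23}).
We have $j\le s_v/t_j$, and by concavity $j-1\le(d-1)\ln j/\ln d$ for $1\le j\le d$.
Hence $W_v\le(d-1)H_v/\ln d$, and \eqref{eq:entropy} applies.

(b) For $d=2$, take a path.
For $d\ge3$, let $k=\min(d-1,\lfloor n/2\rfloor)\ge2$ and $h=\lfloor\log_k(n/2)\rfloor\ge1$.
The complete $k$-ary tree of height $h$ has fewer than $n/2$ internal nodes.
Replace its leaves by paths of at least $\lfloor n/(2k^h)\rfloor\ge n/(4k^h)$ nodes each, so that there are $n$ nodes in total.
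Each of the $h$ branching levels contributes at least $(k-1)n/8$ to $W$.
Finally, $k-1=\Omega(d)$ and $h=\Omega(\log_d n)$.

(c) We bound $\sum_{i<j}t_j\ln(t_i/t_j)$ at a node $v$.
The terms with $i=1$ sum to at most $H_v$.
For $2\le i<j$,
\[
t_j\ln\frac{t_i}{t_j}=2t_j\ln\frac ji+t_j\ln\frac{i^2t_i}{j^2t_j}\le 2t_j\ln\frac ji+\frac{i^2t_i}{j^2}.
\]
Since $\sum_{i<j}\ln(j/i)\le j$ and $\sum_{j>i}j^{-2}\le1/i$, these terms sum to at most $3\sum_{j\ge2}jt_j\le6W_v$.
Now sum over $v$ and use \eqref{eq:entropy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By induction, the set $S$ of every call is a union of subtrees of children of $v$.
Thus $a_{i-1}$ is the parent of $a_i$.
Every node lies on the path of exactly one call, so the output is $E$.

\emph{The cost of a call.}
Give $a_i$ the weight $w_i=1+|B_{i-1}|+|B_i|$, for $1\le i\le k$.
The total weight $\omega$ is at most $2|S|$.
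By the access lemma of~\cite{ST85}, a sequence of splays costs $\O(1+\log(\omega/w_i))$ for each access to $a_i$, plus $\O(\sum_i\log(\omega/w_i))$ in total.
The weights need not be known to the algorithm.
The search for $y\in B_i$ ends at $a_i$ or $a_{i+1}$, hence at a node of weight at least $|B_i|$.
Including the sorting, and excluding recursive calls, a call therefore takes time
\[
\O\Big(|S|+k\log n+\sum_{i:B_i\ne\emptyset}|B_i|\log\frac{|S|}{|B_i|}\Big).
\]
The values of $k$ sum to $n$.
For each node, the logarithms in the last term telescope over the calls containing it, to at most $\log n$.
Let $Y$ be the total size of all bags in all calls.
The values of $|S|$ sum to $n+Y$, so the total time is $\O(n\log n+Y)$.

\emph{The size of the bags.}
We generate the uniform node $x$ of each call by walking down the tree, alternating two kinds of steps.
To each step $t$ we assign a cost $Y_t$ and a progress $D_t$.
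\begin{itemize}
\item A \emph{choice step} is applied to a set $U$ of nodes with a common parent, initially the roots of the subtrees that form $S$.
It picks $u\in U$ with probability $s_u/s_U$, where $s_U=\sum_{u'\in U}s_{u'}$.
We set $Y_t=s_U-s_u$ and $D_t=\sum_{u'\in U\setminus\{u\}}\min(s_u,s_{u'})$.
\item A \emph{stop step} follows at the chosen node $u$, and has $D_t=1$.
With probability $1/s_u$ it sets $x=u$, and then $Y_t=s_u-1$.
Otherwise $Y_t=0$, and a choice step is applied to the children of $u$.
\end{itemize}
The costs are the sizes of the bags, so $\sum_tY_t=Y$.
Every node is chosen once and has one stop step, so there are exactly $2n$ steps.
Two siblings stay in the same set $U$ until one of them is chosen.
Hence every sibling pair contributes to the progress once, and $\sum_tD_t=W+n$ in every execution.
Also $0\le Y_t,D_t\le n$.

Write $\E_t$ for expectation given the earlier steps.
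In a choice step,
\[
\E_tY_t=\sum_{\{u,u'\}\subseteq U}\frac{2s_us_{u'}}{s_U}
\le 2\sum_{\{u,u'\}\subseteq U}\frac{(s_u+s_{u'})\min(s_u,s_{u'})}{s_U}=2\,\E_tD_t .
\]
In a stop step, $\E_tY_t\le1=D_t$.
Summing gives $\E Y\le2(W+n)$, which proves the bound on the expected time.

For the tail bound, let $\xi_t=(Y_t-4D_t)/(9n)\le1$.
Then
\[
\E_t\xi_t\le-\frac{2\,\E_tD_t}{9n},\qquad
\E_t\xi_t^2\le\frac{n\,\E_t[Y_t+16D_t]}{81n^2}\le\frac{2\,\E_tD_t}{9n}.
\]
Since $e^\xi\le1+\xi+\xi^2$ for $\xi\le1$, we get $\E_te^{\xi_t}\le1$, and so $\E e^{\sum_t\xi_t}\le1$.
By Markov's inequality, $Y\le4(W+n)+9n\ln\frac1\delta$ with probability at least $1-\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $C$ be the expected number of queries on $T^\pi$, for uniform $\pi$.
A query \emph{crosses} the sibling pair $\{u,u'\}$ if one of its arguments is in $\pi(T_u)$ and the other is in $\pi(T_{u'})$.
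A query crosses at most one pair.
We show that $\{u,u'\}$ is crossed at least $\min(s_u,s_{u'})/12$ times in expectation, which gives $C\ge W/12$.

Suppose first that $u$ and $u'$ are both leaves.
Making $\pi(u')$ a child of $\pi(u)$ gives another tree of degree at most $d$, and changes only the answer to $Q(\pi(u),\pi(u'))$.
If the algorithm does not ask this query, then with the same random bits it behaves identically on the two trees, and errs on one of them.
This has probability at most $2/3$, so the pair is crossed with probability at least $1/3$.

Suppose now that $u$ and $u'$ are not both leaves.
Fix $a\in T_u$ and $b\in T_{u'}$, and let $\tau$ be the transposition of $a$ and $b$.
It is not an automorphism of $T$.
Indeed, it fixes the parents and children of $a$ and $b$, so it could be one only if $a$ and $b$ were sibling leaves.
Hence $T^\pi\ne T^{\pi\tau}$.

Fix $\pi$ and the random bits, and compare the runs on $T^\pi$ and $T^{\pi\tau}$.
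Put $y=\pi(a)$, $z=\pi(b)$ and $U=\pi(T_u\cup T_{u'})$.
Call a query \emph{critical} if its arguments are distinct elements of $U$ and at least one of them is $y$ or $z$.
A node outside $T_u\cup T_{u'}$ is a descendant of neither $a$ nor $b$, and is an ancestor of both or of neither.
So every noncritical query has the same answer in the two trees, and the runs agree up to the first critical query.

If there is no critical query, one of the two runs errs.
If the first critical query has arguments $y$ and $z$, it crosses $\{u,u'\}$ in both runs.
Otherwise, one of its arguments changes sides between the two runs and the other does not, so it crosses $\{u,u'\}$ in one run.

Let $\mathcal C_{a,b}$ be the event that some query crosses $\{u,u'\}$ and has the label of $a$ or of $b$ as an argument.
We have shown that in at least one of the two runs, either $\mathcal C_{a,b}$ occurs or the output is wrong.
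Both $\pi$ and $\pi\tau$ are uniform, so $2(\Pr[\mathcal C_{a,b}]+\frac13)\ge1$, that is, $\Pr[\mathcal C_{a,b}]\ge\frac16$.
Choose $\min(s_u,s_{u'})$ disjoint pairs $(a,b)$.
One query witnesses at most two of the corresponding events, and the claim follows.

It remains to obtain the term $n\log n$.
If $k_v$ is the number of children of $v$, then $T$ has at most $\prod_vk_v!\le\prod_v2^{\binom{k_v}2}=2^P\le2^W$ automorphisms.
So $T^\pi$ is uniform over $M\ge n!\,2^{-W}$ distinct trees.
For fixed random bits, at most $2^t$ trees are output correctly within $t$ queries.
Taking $t=\log_2M-2$, the algorithm asks more than $t$ queries with probability at least $\frac23-\frac14=\frac5{12}$.
Thus $\frac{12}5C\ge\log_2n!-W-2$.
Together with $12C\ge W$, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noisy}}

A \emph{failure} is a wrong safe query, a wrong safe search, or the acceptance of a false statement by \Confirm.
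Until the end of this subsection we analyze the \emph{stopped process}, which has no fallback and halts at the first failure.
Statements about a phase refer to executions that reach it.
Note that errors of \First{} and rejections of true statements are not failures.

\paragraph{Correctness.}
The following invariants are immediate from the algorithm.
\begin{enumerate}
\item[(I1)] Every nonroot node of $K$ has a descendant in $K$ that is a pivot.
\item[(I2)] $\Lambda_j$ contains all pivots declared before phase $j$, and every node that has a sibling or at least two children in $T[K_j]$.
\end{enumerate}
By (I2), the set $K_j\cap R_j(v)$ is totally ordered by ancestry.
Indeed, one of two incomparable members would have an ancestor strictly below $v$ with a sibling in $T[K_j]$, and that ancestor would be a landmark.
This justifies the search in Line~\ref{lin:kappa}.

The answers in Line~\ref{lin:pivotpairs} determine the update in Line~\ref{lin:addpivots}.
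To see this, let $y\notin K_j$ be a pivot.
Its ancestors in $K_j$ are those of $\kappa(y)$.
Its descendants in $K_j$ are the descendants of those children of $\kappa(y)$ that answered $1$.
If $y'\notin K_j$ is a pivot with $\kappa(y')\ne\kappa(y)$, then $y$ is an ancestor of $y'$ exactly when it is an ancestor of $\kappa(y')$.
All other pairs of new pivots are queried directly.

Finally, all members of $C_x$ are ancestors of $x$, which justifies their sorting and insertion.
Hence $T[K]$ is correct as long as there is no failure.

\paragraph{Independent flags.}
For each node $y$ and phase $j$, consider the following $j+3$ possible mistakes.
The call of \First{} at level $j-k$ of \Locate$(y,j)$ may err, for $1\le k\le j$.
The call of \First{} in Algorithm~\ref{alg:noisy} may err.
Each of the two calls of \Confirm{} may reject a true statement.
Given the past, these have probability at most $p^k$ in the first case and at most $p$ in the other three.

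To each possible mistake we attach a \emph{flag}, which is raised whenever the mistake happens.
Using extra randomness, we also raise it in other cases, so that its conditional probability is exactly $p^k$ or $p$, respectively.
We do this even if the call is not executed, and we continue to draw flags and samples after the process has halted.
Then each flag and each sampling decision is independent of everything that precedes it.
In particular, they are mutually independent.

A node is \emph{good} in a phase if none of its flags for that phase is raised, and \emph{bad} otherwise.
It is bad with probability at most $q=5p=1/20$.
It is \emph{successful} if it is both sampled and good.

\begin{lemma} \label{lem:locate}
Let $y\notin K_j$.
If no flag of \Locate$(y,j)$ is raised, then $g(y)=\lambda_j(y)$ after this call.
Moreover, for $j\ge1$ there is a random variable $\ell_j\in\{1,\dots,j\}$ with the following properties.
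\begin{enumerate}
\item[(a)] Put $i=j-\ell_j$.
The call examines only levels $i,\dots,j-1$.
All regions that it examines, and the resulting guess, lie in $R_i(\lambda_i(y))$.
\item[(b)] The event $\ell_j=\ell$ is contained in an event $\mathcal E_{j,\ell}$ that has probability $\O(8^{-\ell})$ and depends only on the flags of $y$ in phases $j-\ell+1,\dots,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$ the guess is the root, which is correct.
Let $j\ge1$, and suppose that \First{} answers correctly at level $i$.
If $y\notin R_i(v)$, then either no listed node is an ancestor of $y$ or some node of $\Gamma_i(v)$ is, and the loop continues.
If $y\in R_i(v)$, then the first listed ancestor of $y$ is $\lambda_j(y)$, and the call returns it.
Level $0$ has a single region, so the first assertion follows.

Let $e_j$ be the largest $k$ for which the flag of level $j-k$ is raised, or $0$ if there is none.
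Let $a_j$ be the least $a\ge0$ such that $\lambda_{j-a}(g(y))=\lambda_{j-a}(y)$ after \Locate$(y,j)$.
Define
\[
\ell_j=\min\{j,\ 1+\max(a_{j-1},e_j)\}.
\]
At level $i=j-\ell_j$, the old guess and $y$ are in the same region.
Either $i=0$, or the flag of level $i$ is not raised, so the loop does not go past $i$.
Since regions are nested, (a) follows.
In particular $a_j\le\ell_j$, and $a_j=0$ when $e_j=0$.

We claim that $a_j\ge a\ge1$ implies $e_{j-a+1}+\dots+e_j\ge a-1$.
This is trivial for $a=1$.
For $a\ge2$ we have $e_j\ge1$, and either $e_j\ge a-1$ or $a_{j-1}\ge a-1$, so the claim follows by induction.
Similarly, $\ell_j=\ell$ implies $e_j\ge\ell-1$ or $a_{j-1}\ge\ell-1$.
Hence it implies the event
\[
\mathcal E_{j,\ell}=\{e_{j-\ell+1}+\dots+e_j\ge\ell-2\}.
\]
The variables $e_t$ are independent, and $\E\,16^{e_t}\le1+\sum_{k\ge1}(16p)^k\le2$.
By Markov's inequality, $\Pr[\mathcal E_{j,\ell}]\le2^\ell\,16^{2-\ell}=256\cdot8^{-\ell}$.
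\end{proof}

The first assertion of the lemma gives two rules of progress.
\begin{enumerate}
\item[(P1)] A node that is successful in phase $j$ is a pivot, and belongs to $\Lambda_{j+1}$.
\item[(P2)] If $y$ is good in phase $j$ and $T_y$ contains a pivot from an earlier phase, then $y\in K_{j+1}$.
\end{enumerate}
For (P2), note that if $y\notin K_j$, then a highest landmark in $T_y$ belongs to $\Gamma_j(\lambda_j(y))$.
So $y$ becomes a pivot or is added to a list.

\paragraph{Bounds within one subtree.}
Call a node of a set \emph{maximal} if it has no proper ancestor in that set.
For a nonroot node $u$, we define the following.
\begin{itemize}
\item $X_j(u)$ is the number of samples drawn from $T_u$ in phases $0,\dots,j$, with multiplicity.
\item $\theta_u$ is the first phase in which $u$ is good and some node of $T_u$ was successful in an earlier phase.
\item $N(u)=\sum_{j\le\theta_u}X_j(u)\ge1$, and $M_j(u)=\min(N(u),X_j(u))$.
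\item $F_j(u)$ is the set of nodes of $T_u$ that have no ancestor in $\Lambda_j\cap T_u$.
\end{itemize}
The first three items depend only on the samples and flags of nodes in $T_u$.
By (P1) and (P2),
\begin{equation} \label{eq:theta}
u\notin K_j\quad\Longrightarrow\quad j\le\theta_u .
\end{equation}

\begin{lemma} \label{lem:local}
Let $u$ be a nonroot node.
\begin{enumerate}
\item[(a)] $\E\theta_u=\O(\log n)$, $\E N(u)=\O(1)$, and $\E M_j(u)=\O(\min(1,\rho_js_u))$.
\item[(b)] The set $\Lambda_j\cap T_u$ has at most $M_j(u)$ maximal nodes.
So does $K\cap T_u$ at any moment of phase $j$.
\item[(c)] $|F_j(u)|\le A_j(u)$, where $A_j(u)$ depends only on the samples and flags of nodes in $T_u$, and $\E A_j(u)=\O(\min(s_u,\rho_j^{-1},\rho_j^{-2}))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu_j=\rho_js_u$, and let $j_0=\O(\log n)$ be the first phase with $\mu_j\ge4$, so that $\mu_{j_0}<8$.
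In a phase $j\ge j_0$, the probability that $T_u$ has no successful node is at most $(1-r_j(1-q))^{s_u}$.
This is at most $q$ if $r_j=1$, and at most $e^{-4(1-q)}\le q$ otherwise.
We wait for a successful node and then for $u$ to be good, which gives
\[
\Pr[\theta_u\ge j_0+1+k]\le(k+1)q^k\qquad(k\ge0).
\]
This bounds $\E\theta_u$.
The variable $X_j(u)$ is a sum of independent indicators with mean at most $2\mu_j$, so $\E X_j(u)^2\le2\mu_j+4\mu_j^2$.
By the Cauchy--Schwarz inequality,
\[
\E N(u)\le\sum_j\sqrt{\Pr[\theta_u\ge j]\;\E X_j(u)^2}
=\O\Big(\sum_{j\le j_0}\sqrt{\mu_j}+\sum_{k\ge0}2^k\sqrt{(k+1)q^k}\Big)=\O(1),
\]
since $2\sqrt q<1$.
The bound on $\E M_j(u)$ follows.

(b) Maximal nodes have disjoint subtrees, and by (I1) each of these contains a pivot.
So there are at most $X_j(u)$ of them.
If $u\notin K_j$, then $X_j(u)\le N(u)$ by \eqref{eq:theta}.
If $u\in K_j$, then $u$ is the only maximal node of $K\cap T_u$.
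In this case $\Lambda_j\cap T_u$ also has at most one maximal node, because the lowest common ancestor in $T[K_j]$ of two incomparable members lies in $T_u$, and is a landmark by (I2).

(c) Let $w_t$ be the lowest common ancestor of the nodes of $T_u$ that are successful in phase $t$, and let $G_t=|T_u\setminus T_{w_t}|$.
If there are no such nodes, leave $w_t$ undefined and let $G_t=s_u$.
In a preorder listing of $T_u$, the set $T_{w_t}$ is an interval that contains all successful nodes.
So $G_t$ is at most the total length of the initial and final runs of unsuccessful nodes.
Each node is successful independently with probability at least $r_t/2$, and hence $\E G_t\le4/r_t$.

Call $t$ \emph{spoiled} if $w_t$ is defined and is bad in phase $t+1$.
Given the samples and flags of phases up to $t$, this has probability at most $q$.
If $t$ is not spoiled, then $|F_j(u)|\le G_t$ for all $j\ge t+2$.
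This is trivial if $w_t$ is undefined.
Otherwise $w_t\in K_{t+2}$ by (P1) and (P2), and $w_t$ is either a pivot or has pivots below two different children.
Thus $w_t\in\Lambda_{t+2}$, and $F_j(u)$ is disjoint from $T_{w_t}$.

Let $J=\lceil\log_2n\rceil$.
For $j\le J$, define $A_j(u)=G_t$ for the largest unspoiled $t\in\{0,\dots,j-2\}$, and $A_j(u)=s_u$ if there is none.
Then
\[
\E A_j(u)\le n\,q^{\max(j-1,0)}+\sum_{t=0}^{j-2}\frac4{\rho_t}\,q^{\,j-2-t}=\O(1/\rho_j).
\]
This is also $\O(\rho_j^{-2})$, since $\rho_j<2$.
From phase $J$ onward every node is sampled, so $u$ becomes a landmark as soon as it is good.
For $j>J$, we may therefore define $A_j(u)=A_J(u)$ if $u$ is bad in all of the phases $J,\dots,j-1$, and $A_j(u)=0$ otherwise.
As $A_J(u)$ depends only on phases before $J$, we get $\E A_j(u)=\O(q^{\,j-J})=\O(\rho_j^{-2})$, and here $\rho_j\ge1$.
Finally, $A_j(u)\le s_u$ always.
\end{proof}

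\paragraph{Counting the queries.}
Call a query \emph{expensive} if it belongs to a safe query, a safe search, or a call of \Confirm{} on a true statement.
Call all other queries \emph{cheap}.

\begin{lemma} \label{lem:cheap}
The expected number of cheap queries is $\O(W+n\log n)$.
\end{lemma}

\begin{proof}
Define
\[
Z_i=\sum_{y\notin K_i}\Big(1+|\Gamma_i(\lambda_i(y))|+\rho_i\,|R_i(\lambda_i(y))\setminus\Lambda_i|\Big),
\]
with $Z_i=0$ if phase $i$ is not reached.
We first bound the expected number of cheap queries by $\O(n+\sum_i\E Z_i)$.

Phase $0$ contributes $\O(n)$.
Consider $y\notin K_j$ in a phase $j\ge1$, and suppose that $\ell_j=\ell$ in Lemma~\ref{lem:locate}.
Put $i=j-\ell$, $v=\lambda_i(y)$ and $R=R_i(v)$, and let
\[
m=1+|\Gamma_i(v)|+\big(\text{number of samples drawn from $R\setminus\{v\}$ in phases $i,\dots,j-1$}\big).
\]
For $i<t\le j$, the nodes of $(K_t\cap R)\cup\Gamma_i(v)$ form a subtree of $T[K_t]$ with root $v$.
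This subtree contains all children in $T[K_t]$ of the nodes of $K_t\cap R$.
By (I1) and (I2), each of its leaves is $v$, or is in $\Gamma_i(v)$, or is a pivot sampled in phases $i,\dots,t-1$.
So it has at most $m$ leaves, and hence at most $3m$ nodes with a sibling or with at least two children.
Summing over $t$ and adding the pivots, the set $(\Lambda_j\cap R)\cup\Gamma_i(v)$ has $\O(\ell m)$ elements.

By Lemma~\ref{lem:locate}(a), this set contains every list used in \Locate$(y,j)$, and also $\Gamma_j(g(y))$ for the new guess.
Thus \Locate{} makes at most $\ell$ calls of \First, each of cost $\O(\ell^2m)$.
Given the past, the remaining cheap queries for $y$ in this phase number $\O(1+|\Gamma_j(g(y))|)=\O(\ell m)$ in expectation.
So we may charge $y$ the amount $\O(\ell^3m)$ for every $\ell$ such that $\mathcal E_{j,\ell}$ holds and $y\notin K_{j-\ell}$.

Fix $\ell$, and condition on the execution up to the start of phase $i=j-\ell$.
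This determines $K_i$, $R$ and $\Gamma_i(v)$.
The event $\mathcal E_{j,\ell}$ depends only on later flags, and $m$ depends only on later samples.
They are therefore independent, and the conditional mean of $m$ is at most $1+|\Gamma_i(v)|+2^\ell\rho_i|R\setminus\{v\}|$.
Summing over $y$, $j$ and $\ell$, the expected total charge is
\[
\O\Big(\sum_{\ell\ge1}\ell^3\,8^{-\ell}\,2^\ell\sum_i\E Z_i\Big)=\O\Big(\sum_i\E Z_i\Big).
\]

Next we bound $Z_i$ by counting pairs.
Let $y\notin K_i$ and $z\in\Gamma_i(\lambda_i(y))$.
Then $z$ is not an ancestor of $y$.
If $z\in T_y$, then $z$ is maximal in $\Lambda_i\cap T_y$.
Otherwise $y\in T_u$ and $z\in T_{u'}$ for siblings $u,u'$.
Since $\lambda_i(y)$ is a common ancestor of $y$ and $z$, it follows that $y\in F_i(u)$ and that $z$ is maximal in $\Lambda_i\cap T_{u'}$.

Now let $y,y'\notin\Lambda_i$ lie in the same region of level $i$.
If they are comparable, then $y'\in F_i(y)$ or $y\in F_i(y')$.
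Otherwise $y\in F_i(u)$ and $y'\in F_i(u')$ for siblings $u,u'$.
By \eqref{eq:theta} and Lemma~\ref{lem:local}(b,c),
\[
Z_i\le\sum_{y:\,\theta_y\ge i}(1+X_i(y))+2\rho_i\sum_yA_i(y)
+\sum_{(u,u')}A_i(u)\big(M_i(u')+\rho_iA_i(u')\big),
\]
where $y$ ranges over nonroot nodes and $(u,u')$ over ordered pairs of siblings.

Summed over $i$, the first term equals $\sum_y(\theta_y+1+N(y))$, whose mean is $\O(n\log n)$.
The second term has total mean $\O(n\sum_i\min(1,1/\rho_i))=\O(n\log n)$.
In the third term the two factors are independent, because $T_u$ and $T_{u'}$ are disjoint.
Hence a sibling pair with subtree sizes $s\ge s'$ contributes, up to a constant factor, at most
\[
\sum_i\frac{\min(1,\rho_is)\min(1,\rho_is')}{\rho_i}\le 2s'+s'\Big(1+\log_2\frac s{s'}\Big)+2s' .
\]
The three summands correspond to $\rho_i\le1/s$, to $1/s<\rho_i\le1/s'$, and to $\rho_i>1/s'$.
Lemma~\ref{lem:weight}(c) completes the proof.
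\end{proof}

\begin{lemma} \label{lem:expensive}
The expected number of expensive queries is $\O((n+P)L)$.
\end{lemma}

\begin{proof}
Finding the root and performing all safe searches costs $\O(nL)$, since each node is the subject of at most two searches.
A true statement of $m$ bits costs $\O(mL)$ in expectation, and is accepted with probability at least $1-p$.
Up to a constant factor in expectation, we may therefore charge $mL$ to accepted statements only.
Each node has at most one accepted statement.
It thus suffices to show that the expected number of the following pairs $(y,z)$ is $\O(n+P)$, where $j$ denotes the phase in which the statement of $y$ is accepted:
\begin{enumerate}
\item[(i)] $y\notin K_j$ is a pivot and $z\in\Gamma_j(\lambda_j(y))$;
\item[(ii)] $Q(y,z)$ is asked in Line~\ref{lin:pivotpairs};
\item[(iii)] $Q(y,z)$ is asked in Line~\ref{lin:chainpairs}.
\end{enumerate}

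Suppose that $z\in T_y$.
Then $z$ is maximal in $\Lambda_j\cap T_y$, or is maximal in $K\cap T_y$ when $y$ is processed, or is sampled in phase $j\le\theta_y$.
By Lemma~\ref{lem:local}(b), there are $\O(N(y))$ such $z$.
If instead $z$ is an ancestor of $y$, then both are new pivots in case (ii), and the reverse pair has just been counted.
So the expected number of comparable pairs is $\O(n)$.

Now fix siblings $u,u'$, and count the pairs with $y\in T_u$ and $z\in T_{u'}$.
For a given $y$, the node $z$ is maximal in $\Lambda_j\cap T_{u'}$, or is maximal in $K\cap T_{u'}$ when $y$ is processed, or is a new pivot with $\kappa(z)=\kappa(y)$.
In the last case $u'\notin K_j$, so $j\le\theta_{u'}$.
Hence there are $\O(N(u'))$ choices of $z$ for each $y$.

We claim that $u\notin K_j$ in all three cases.
In cases (ii) and (iii), the lowest ancestor of $y$ in $K$ is also an ancestor of $z$, so $y$ has no ancestor in $K\cap T_u$.
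In case (i), the same reasoning gives $u\notin\Lambda_j$.
If $u$ were in $K_j$, then the highest ancestor of $z$ in $K_j\cap T_{u'}$ would be a sibling of $u$ in $T[K_j]$, contradicting (I2).
This proves the claim, and so $j\le\theta_u$.

In one such phase, at most $X_j(u)$ nodes $y$ occur in cases (i) and (ii), since they are sampled.
In case (iii), $y$ belongs to a list $C_x$ with $x\in T_u$.
It is the first member of that list in $T_u$, because the earlier members are ancestors of $y$ that are already in $K$.
So $y$ is determined by the pivot $x$, and there are again at most $X_j(u)$ choices.
Over all phases there are at most $2N(u)$ choices of $y$.

The number of pairs for $(u,u')$ is therefore $\O(N(u)N(u'))$.
By independence and Lemma~\ref{lem:local}(a), its mean is $\O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
By Lemmas~\ref{lem:cheap} and~\ref{lem:expensive}, the stopped process asks $\O(W+(n+P)L)$ queries in expectation.
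The actual algorithm, including its fallback, performs at most $2n^2L$ operations that can fail.
Each fails with conditional probability at most $2^{-L}$, so a failure occurs with probability at most $\delta/n^2$.
Without a failure, the output is correct.

Every execution asks $\O(n^2L)$ queries, so executions with a failure add $\O(L)$ to the expectation.
If the fallback starts before any failure, then the stopped process has already asked $n^2L$ queries, and the fallback increases the cost by at most a constant factor.
Finally, each of our queries consists of $\O((1-2\varepsilon)^{-2})$ noisy path queries.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noisylower}}

\begin{proof}
Put $\beta=(1-\varepsilon)/\varepsilon>1$.

(a) A noiseless oracle can simulate a noisy one, so Theorem~\ref{thm:lower} gives $\Omega(W+n\log n)$.
For the last term, let $T\ne T'$ be trees of degree at most $d$.
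Let $t$ be the number of queries asked on pairs whose true answers differ between $T$ and $T'$.
We apply the change-of-measure inequality~\cite[Lemma~1]{KCG16} to the event that the output is $T$.
Writing $\mathrm{kl}$ for the relative entropy of Bernoulli distributions, it gives
\[
\E_T[t]\cdot\mathrm{kl}(\varepsilon,1-\varepsilon)\ge\mathrm{kl}(1-\delta,\delta)=\Omega(\log\tfrac1\delta).
\]
We use two kinds of alternatives $T'$, both of degree at most $d$.
For each sibling pair $\{u,u'\}$, move the subtree of $u'$ below a leaf of $T_u$.
This changes only answers in $T_u\times T_{u'}$.
For each node $u$ that is the only child of its parent $v$, exchange the labels of $u$ and $v$.
This changes only $Q(u,v)$ and $Q(v,u)$.

These sets of queries are pairwise disjoint.
At most $2P$ nodes have a sibling, so there are at least $\max(P,(n-1)/2)$ alternatives.
Summing gives $\Omega((n+P)\log\frac1\delta)$ expected queries on $T$, and likewise on each relabeling.

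(b) For $d\le3$, apply (a) to a path.
For $d\ge4$, let $k=\lfloor d/2\rfloor-1$.
Take a directed path of $\lfloor n/(2k+1)\rfloor$ \emph{hubs}.
Give each hub $2k$ leaf children, of which $k$ are \emph{fixed} and $k$ are \emph{movable}.
Place any remaining nodes on a path above the first hub.
There are $m\ge n/6$ movable nodes, and $P\ge m(2k-1)=\Omega(dn)$.
Part (a) gives $\Omega(dn\log\frac1\delta)$ for some labeling of this tree.
It remains to prove $\Omega(dn\log n)$, for which we may assume that $n$ is large.

Draw a random tree as follows.
Independently, each movable node stays in place with probability $1/2$, and otherwise becomes a child of a uniformly chosen fixed child of its hub.
All degrees remain at most $d$.
Let $\alpha$ be the posterior probability of the output, given the answers and the random bits of the algorithm.
Then $\E[1-\alpha]\le\delta$, and
\[
\Pr[\text{the output is correct and }\alpha<\tfrac12]=\E[\alpha\,\mathbf 1_{\alpha<1/2}]\le\E[1-\alpha]\le\delta .
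\]
So with probability at least $1-2\delta\ge1/3$, the true tree has posterior probability at least $1/2$.
For large $n$, the number $m_0$ of movable nodes that stay is at least $m/4$ with probability at least $5/6$.
Consider an execution in which both events hold; this has probability at least $1/6$.

There are $m_0k$ pairs $(f,y)$ in which $y$ is a movable node that stayed and $f$ is a fixed child of the same hub.
Let $t_{f,y}$ be the number of times that $Q(f,y)$ was asked.
Moving $y$ below $f$ changes only this answer, and divides the prior probability by $k$.
Hence the posterior probability of the resulting tree is at least $\beta^{-t_{f,y}}/k$ times that of the true tree.
These trees are distinct, and their total posterior probability is at most that of the true tree.
Therefore
\[
\frac1{m_0k}\sum_{(f,y)}\beta^{-t_{f,y}}\le\frac1{m_0}.
\]
By convexity, $\sum_{(f,y)}t_{f,y}\ge m_0k\log_\beta m_0=\Omega(dn\log n)$.
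The expected number of queries on the random tree is thus $\Omega(dn\log n)$, and the same holds for some fixed tree.
\end{proof}

\end{document}
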